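# From Arbitrary Errors to White Noise: Nonparametric Regression with a Randomized Run Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered regression function on $[0,1]^d$, of Hölder smoothness $\alpha>d/2$, is observed at a regular design whose points are visited in random order. The errors are independent of that order but otherwise arbitrary, and may be deterministic. We construct one transformation of the data whose output is asymptotically white noise with the regression function as drift, at a noise level which it reports. The approximation is in total variation and is uniform over all error sequences. If the empirical law of the errors converges to a stationary law $P$, the reported information per run is asymptotically at least the Fisher information rate $J(P)$. Conversely, if $J(P)<\infty$, white noise with information $J(P)+o(1)$ per run reproduces the regression for some errors with the same limit $P$. Hence, for bounded losses, worst-case risks over slowly shrinking neighborhoods of a compact class of stationary laws are those of white noise at the least information rate in the class, when this is finite, up to an $o(1)$ change in that rate. The smoothness condition is sharp.

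*Key words and phrases.* Risk equivalence, randomization, individual sequences, Fisher information, adaptation.

**Introduction.** Brown and Low (1996) proved that nonparametric regression with independent Gaussian errors of known variance is asymptotically equivalent to white noise with drift. The errors of a real experiment are seldom of this kind, and the experimenter seldom knows what kind they are. The classical remedy [Fisher (1935)] is to perform the runs in random order. This paper shows that the remedy restores the white-noise model, for all bounded losses at once, and it determines the resulting noise level.

We assume a regular design with a known limiting density, a centered regression function of smoothness $\alpha>d/2$, and errors independent of the run order. Nothing else is assumed about the errors. From the data we produce a number $\hat J$ and a process which is nearly white noise with total information $n\hat J$. The number $\hat J$ is asymptotically at least the information that any fixed score function extracts from windows of consecutive errors. A converse shows that this cannot be improved. Consequences include:

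1. Tests and confidence sets designed for white noise keep their levels asymptotically, uniformly over all error vectors in $\mathbb R^n$.
2. Stationary ergodic errors of unknown law yield white noise at every information level below their Fisher information rate. No mixing, moment or density condition is needed.
3. Among errors with a given mean square, independent Gaussian errors are least favorable for every bounded loss. Among errors with a given marginal law, independent errors are least favorable. Both statements hold in the asymptotic sense of Theorem 6.1.
4. Under contamination by arbitrary outliers, the minimax variance of Huber (1964) is an attainable noise level for all these decision problems.

The theorem of Brown and Low was extended to random designs by Brown, Cai, Low and Zhang (2002) and to several dimensions by Reiß (2008). Grama and Nussbaum (2002) treat independent non-Gaussian observations from a known family. Carter (2009) and Schmidt-Hieber (2014) treat correlated Gaussian errors. Closest in purpose is Cai and Zhou (2009). For i.i.d. errors with an unknown symmetric density, $d=1$ and $\alpha>3/4$, they show that bin medians behave like Gaussian data, with noise level determined by the density at its center.

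That a random design protects against bad errors is known for parametric estimation [Goldenshluger and Polyak (1993)] and for nonparametric rates [Efromovich (1999), Yang (2001)]. Adaptation to an unknown score function goes back to Stone (1975) and Bickel (1982). The new point here is an approximation of the whole experiment, at the efficient noise level, for individual error sequences.

Two limits of the equivalence should be stated at the outset. It allows an $o(1)$ change in the information per run. Also, the converse concerns errors near a given law, as in a local minimax bound. It is not claimed for each fixed error process.

Part 1 describes the models and proves a Gaussian randomization theorem in high dimension. Part 2 gives the two transformations and their consequences.

## Part 1. Background.

**1. Nonparametric regression.** Let $H$ be a known distribution on $[0,1]^d$ whose density $h$ is bounded away from zero and infinity. Let $x_1,\dots,x_n$ be design points, which may depend on $n$, and let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$. We observe $\pi$ and

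$$Y_i=f(X_i)+e_i,\qquad X_i=x_{\pi(i)},\qquad i=1,\dots,n. \tag{1.1}$$

The vector $e\in\mathbb R^n$ is an unknown parameter. Random errors independent of $\pi$ are handled by conditioning on them.

Put $\ell=\lceil\alpha\rceil-1$. Let $\|f\|_\alpha$ be the Hölder norm, which bounds the derivatives of order at most $\ell$ and the $(\alpha-\ell)$-Hölder constants of those of order $\ell$. The parameter space is

$$\Theta=\Big\{f:\ \|f\|_\alpha\le B,\ \int f\,dH=0\Big\}.$$

Centering is needed because a constant can be moved from $f$ to $e$. Except in Remark 6.1 we assume $\alpha>d/2$.

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $j^d$ equal cubes, and let $H_n$ be the empirical distribution of the design. We assume that the design is *regular*: for every $\gamma<1$,

$$\max\big\{|H_n(\Delta)/H(\Delta)-1|:\ \Delta\in\mathcal D_j,\ j^d\le n^\gamma\big\}\to0. \tag{1.2}$$

EXAMPLE 1.1. Condition (1.2) holds for $x_i=H^{-1}(i/(n+1))$ when $d=1$, and for the equispaced grid when $H$ is uniform. Independent design points are treated in Section 7.

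Let $V_j$ consist of the functions which are polynomials of degree at most $\ell$ on each cube of $\mathcal D_j$. By equivalence of norms on polynomials, for $g\in V_j$ and $\Delta\in\mathcal D_j$,

$$\sup_\Delta g^2\le Cj^d\int_\Delta g^2\,dH,\qquad \sup_\Delta|\nabla g|\le Cj\sup_\Delta|g|. \tag{1.3}$$

Let $\Pi_j$ be the $L^2(H)$ projection onto $V_j$. Its kernel is bounded by $Cj^d$ and vanishes unless both arguments lie in the same cube. Hence, with Taylor's theorem,

$$\|\Pi_jg\|_\infty\le C\|g\|_\infty,\qquad \|\Pi_jg-g\|_\infty\le Cj^{-\alpha}\|g\|_\alpha. \tag{1.4}$$

Fix $\gamma$ with $d/(2\alpha)<\gamma<1$. Let $q_0=\lceil n^{1/(2\alpha+d)}\rceil$, let $q$ be a multiple of $q_0$ with $q^d\asymp n^\gamma$, and put $\rho=n^{-\alpha/(2\alpha+d)}\log n$. Then

$$\sqrt n\,\rho^2\to0,\qquad \sqrt n\,q^{-\alpha}\to0. \tag{1.5}$$

Let $V^0$ be the subspace of $V_q$ with $H$-mean zero, and let $\varphi=(\varphi_1,\dots,\varphi_m)^\top$ be an orthonormal basis of it. Then $m\asymp n^\gamma$ and $|\varphi(x)|^2\le Cm$. For $f\in\Theta$ write $f_q=\Pi_qf\in V^0$.

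For $R\subset\{1,\dots,n\}$, let $H_R$ be the empirical distribution of $\{x_i:i\in R\}$.

LEMMA 1.1. *For each $\eta>0$ there are $\varepsilon_n\to0$ with the following property. For large $n$, a uniformly chosen set $R$ of any given size at least $\eta n$ satisfies, with probability at least $1-n^{-3}$,*

$$\Big|\int g^2\,dH_R-\int g^2\,dH\Big|\le\varepsilon_n\int g^2\,dH\qquad\text{for all }g\in V_q. \tag{1.6}$$

PROOF. Fix an integer $u$. By (1.2), each cube of $\mathcal D_{uq}$ contains at least $cn^{1-\gamma}$ design points. Chernoff's bounds hold for sampling without replacement [Hoeffding (1963)]. So, for large $n$ and with the stated probability, $|H_R(\Delta)/H(\Delta)-1|\le1/u$ for all these cubes. By (1.3), the oscillation of $g^2$ on such a cube is at most $Cu^{-1}q^d$ times the integral of $g^2\,dH$ over the cube of $\mathcal D_q$ containing it. This gives (1.6) with $C/u$ in place of $\varepsilon_n$. Let $u\to\infty$ slowly. □

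Call $R$ *balanced* if (1.6) holds. Let $\bar\varphi_R$ and $G_R$ be the mean and covariance matrix of $\varphi$ under $H_R$. For balanced $R$,

$$|\bar\varphi_R|=o(1),\qquad \|G_R-I\|=o(1), \tag{1.7}$$

where $\|\cdot\|$ is the operator norm. If $X,X'$ are two draws from $R$ without replacement, then

$$\operatorname{Cov}(\varphi(X),\varphi(X'))=-G_R/(|R|-1). \tag{1.8}$$

**2. White noise.** For $t\ge0$, let $Q_{f,t}$ be the law of the process

$$Z(g)=\sqrt t\int fg\,dH+W(g),\qquad g\in L^2(H),$$

where $W$ is centered Gaussian with covariance $\int gg'\,dH$. We identify $Z$ with its coordinates in an orthonormal basis. For $d=1$ and $t=nJ>0$, this is the model of Brown and Low with drift $f$ and variance function $1/(nJh)$. An orthogonal rotation with an independent copy of $W$ splits an observation from $Q_{f,s+t}$ into independent observations from $Q_{f,s}$ and $Q_{f,t}$.

The appropriate $J$ is defined as follows. A *score of span $k$* is a smooth, compactly supported map $\psi:\mathbb R^k\to\mathbb R^k$. For a stationary law $P$ on $\mathbb R^{\mathbb Z}$ with $k$-dimensional marginal $P_k$, put

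$$I(\psi,P)=\frac1k\int\big(2\operatorname{div}\psi-|\psi|^2\big)\,dP_k,\qquad J(P)=\sup_{k,\psi}I(\psi,P). \tag{2.1}$$

We call $J(P)$ the *Fisher information rate*. Each $I(\psi,\cdot)$ is bounded and weakly continuous, so $J$ is lower semicontinuous.

If $P_k$ has a smooth positive density $p$, integration by parts shows that the supremum over scores of span $k$ is $k^{-1}\int|\nabla p|^2/p$. The definition is a form of the variational one in Huber (1981), and the integrand is the score matching criterion of Hyvärinen (2005).

EXAMPLE 2.1. For i.i.d. errors, $J$ is the Fisher information for location. For Gaussian errors with positive spectral density $S$, normalized to equal 1 for standard white noise, $J=(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda/S(\lambda)$. Indeed, the diagonal entries of the inverse covariance matrix of a window are reciprocal interpolation variances, and Kolmogorov's interpolation formula applies.

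The *empirical law* $P_e$ of $e\in\mathbb R^n$ is the stationary law obtained by extending $e$ periodically and shifting it uniformly at random.

**3. Statistical equivalence.** Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Suppose that a randomization, that is, a Markov kernel, carries the laws of one experiment to within $\varepsilon$ of those of another. Then every procedure in the second experiment gives one in the first whose risk differs by at most $\varepsilon$, for every loss with values in $[0,1]$ [Le Cam (1986)].

We shall use three standard facts. Total variation is bounded by Hellinger distance. Squared Hellinger distance is subadditive over products. Finally, $\|N(a,I)-N(b,I)\|\le|a-b|$.

We also use the matrix Freedman inequality [Tropp (2011)]. Let $M_b$ be a martingale of symmetric $m\times m$ matrices with $M_0=0$. Suppose its increments have norm at most $r$, and the sum of their conditional second moments is $\preceq vI$. Then

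$$P\Big(\max_b\lambda_{\max}(M_b)\ge t\Big)\le m\exp\Big(-\frac{t^2}{2v+2rt/3}\Big). \tag{3.1}$$

The main tool makes a sum of small random vectors of unknown law Gaussian, while preserving its unknown mean. It rests on a pair of random multipliers.

LEMMA 3.1. *For every $\delta>0$ and integer $K\ge3$ there is a finitely supported random pair $(a,\tau)\in\mathbb R^2$ such that $1\le E\tau\le1+\delta$ and*

$$E\exp(as-\tau s^2/2)=1+s+O(s^K)\qquad\text{as }s\to0. \tag{3.2}$$

PROOF. Let $c_j(a,\tau)$ be the coefficient of $s^j$ in $\exp(as-\tau s^2/2)$, and let $\mathbf c=(c_1,\dots,c_{K-1})$. Note that $c_j(\lambda a,\lambda^2\tau)=\lambda^jc_j(a,\tau)$.

The convex hull of $\mathbf c(\mathbb R^2)$ is all of $\mathbb R^{K-1}$. Otherwise some nontrivial linear combination of the $c_j$ would be bounded below. By scaling, its top term would have constant sign. This is impossible, since $c_j(\cdot,1)$ is a nonzero polynomial with mean zero under $N(0,1)$.

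Write $(1+s)e^{-s+s^2/2}=1+\sum_{j\ge1}d_js^j$, and note that $d_1=d_2=0$. For $\lambda\ge1$, the vectors $(d_j\lambda^{3-j})_{1\le j<K}$ form a bounded set. They therefore lie in the convex hull of $\mathbf c(F)$ for one finite set $F\subset\mathbb R^2$. Choose a random pair $(a',\tau')$ in $F$ with $Ec_j(a',\tau')=d_j\lambda^{3-j}$ for $1\le j<K$.

Let $(a,\tau)=(1+\lambda a',1+\lambda^2\tau')$ with probability $\lambda^{-3}$, and $(a,\tau)=(1,1)$ otherwise. The left side of (3.2) is then

$$e^{s-s^2/2}\Big(1+\sum_{1\le j<K}d_js^j+O(s^K)\Big),$$

which proves (3.2). Also $E\tau=1+E\tau'/\lambda\le1+\delta$ for large $\lambda$. Finally, (3.2) gives $Ea=1$ and $E\tau=Ea^2\ge1$. □

THEOREM 3.1. *Let $0<\delta<1$ and $K\ge3$. There is a randomization taking $\xi_1,\dots,\xi_N\in\mathbb R^m$ to $Z\in\mathbb R^m$ with the following property. Suppose the $\xi_b$ are adapted to a filtration, with $E_b$ denoting expectation given the past before $b$, and that almost surely*

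$$|\xi_b|\le\kappa,\qquad \sum_bE_b\,\xi_b\xi_b^\top\preceq(1-\delta)I.$$

*Then, for any nonrandom vectors $\nu_1,\dots,\nu_N$,*

$$\Big\|\mathcal L(Z)-N\Big(\sum_b\nu_b,I\Big)\Big\|\le C\Big\{(N+m)\kappa^K+\sum_bE|E_b\xi_b-\nu_b|+\sum_b|\nu_b|^2\Big\}, \tag{3.3}$$

*where $C$ depends only on $\delta$ and $K$.*

PROOF. Take independent copies $(a_b,\tau_b)$ of the pair in Lemma 3.1, with $\delta/2$ in place of $\delta$, and adjoin them to the filtration. Put

$$S_b=\sum_{j\le b}a_j\xi_j,\qquad A_b=\sum_{j\le b}\tau_j\xi_j\xi_j^\top.$$

Let $T$ be the first $b$ with $\lambda_{\max}(A_b)>1-\delta/4$, with $T=\infty$ if there is none. If $T=\infty$, draw

$$Z\sim N(S_N,\ I-A_N).$$

Otherwise put $Z=0$. We may assume $\kappa\le1$ and $\max|\tau|\kappa^2\le\delta/8$, since otherwise (3.3) is trivial.

The compensator of $A_b$ is $\preceq(1-\delta/2)I$. Applying (3.1) with $r,v\le C\kappa^2$ gives

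$$P(T<\infty)\le me^{-c/\kappa^2}\le Cm\kappa^K.$$

Let $g_b$ be the density of

$$N\Big(S_{b\wedge T}+\sum_{j>b\wedge T}\nu_j,\ I-A_{b\wedge T}\Big).$$

Then $g_0$ is the target density, and $g_N$ is the conditional density of $Z$ when $T=\infty$. Also $g_b=g_{b-1}$ when $T<b$. It remains to bound $\|E_bg_b-g_{b-1}\|_1$ on $\{T\ge b\}$.

On this event $V=I-A_{b-1}\succeq(\delta/4)I$. Let $g$ be the density of $N(S_{b-1}+\sum_{j>b}\nu_j,V)$. Taylor's theorem gives, in $L^1$,

$$g_{b-1}=g-\partial_{\nu_b}g+O(|\nu_b|^2). \tag{3.4}$$

Now fix $\xi_b$ and make the affine change of variables which turns $g$ into the standard normal density. The density $g_b$ then differs from $g$ only in the direction of $V^{-1/2}\xi_b$. In that direction it is the $N(a_bu,1-\tau_bu^2)$ density, where $u=|V^{-1/2}\xi_b|\le2\kappa/\sqrt\delta$ and $|\tau_b|u^2\le1/2$.

This univariate density is a smooth $L^1$-valued function of $u$. Fourier transformation shows that its $j$th Taylor coefficient is $c_j(a_b,\tau_b)(-1)^j\phi^{(j)}$, where $\phi$ is the standard normal density. By (3.2), its average over $(a_b,\tau_b)$ is $\phi-u\phi'+O(u^K)$ in $L^1$.

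Thus the average of $g_b$ over the multipliers is $g-\partial_{\xi_b}g+O(\kappa^K)$. The main term is affine in $\xi_b$, so

$$E_bg_b=g-\partial_{E_b\xi_b}g+O(\kappa^K). \tag{3.5}$$

Subtract (3.4) from (3.5), use $\|\partial_vg\|_1\le2|v|/\sqrt\delta$, take expectations and sum over $b$. □

REMARK 3.1. The proof is a Lindeberg replacement argument. The affine term in (3.5) plays the part of the factors $1+it\xi_b$ in McLeish (1974). Multipliers with prescribed moments are familiar from the wild bootstrap [Mammen (1993)]. Comparing a martingale with a Gaussian through its quadratic variation is central in Eldan, Mikulincer and Zhai (2020). For reductions to Gaussian data from known location families, see Lou, Bresler and Pananjady (2024).

## Part 2. Equivalence results.

**4. From regression to white noise.**

THEOREM 4.1. *Assume $\alpha>d/2$ and (1.2). There are randomizations, depending only on $\alpha$, $B$, $H$ and the design, which take the data (1.1) to a number $\hat J\ge0$ and a process $Z$ such that*

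$$\sup_{f\in\Theta}\ \sup_{e\in\mathbb R^n}E\big\|\mathcal L(Z\mid\hat J)-Q_{f,n\hat J}\big\|\to0. \tag{4.1}$$

*Moreover, for every score $\psi$ and every $\varepsilon>0$,*

$$\sup_{f\in\Theta}\ \sup_{e\in\mathbb R^n}P\big(\hat J<I(\psi,P_e)-\varepsilon\big)\to0. \tag{4.2}$$

In particular, if $P_e\to P$ weakly, then $P(\hat J\ge J_0)\to1$ for every $J_0<J(P)$.

PROOF. Fix a list $\psi^1,\psi^2,\dots$ such that every score is a $C^1$ limit of listed scores of the same span. For each integer $r\ge3$, with $\eta=1/r$, we construct a randomization which satisfies (4.1) and for which

$$\hat J\ge(1-2\eta)\big(I(\psi^j,P_e)-3\eta\big),\qquad j\le r, \tag{4.3}$$

with probability tending to one uniformly. Letting $r\to\infty$ slowly then proves the theorem, because $I(\psi,P)$ is bounded in $P$ and is $C^1$-continuous in $\psi$, uniformly in $P$.

From now on $r$ is fixed. Constants may depend on $r$, and all estimates are uniform in $f$ and $e$.

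*Step 1. Blocks.* Divide the runs into $N=\lfloor n/L\rfloor$ consecutive blocks of length $L$. The remaining runs are not used. Write $e_b,Y_b\in\mathbb R^L$ and $X_b=(X_{b1},\dots,X_{bL})$ for the quantities in block $b$. Functions of $x$ are applied to $X_b$ coordinatewise.

To each $\psi\in\{\psi^1,\dots,\psi^r\}$, of span $k$, associate the map $\Psi:\mathbb R^L\to\mathbb R^L$ given by

$$\Psi(y)=\frac1k\sum_{j=0}^{L-k}\iota_j\psi(y_{j+1},\dots,y_{j+k}),$$

where $\iota_j$ places a vector in coordinates $j+1,\dots,j+k$. Define

$$D=\frac1n\sum_b\operatorname{div}\Psi(e_b),\qquad S=\frac1n\sum_b|\Psi(e_b)|^2.$$

Each coordinate of $\Psi$ receives at most $k$ terms. So $|\Psi|^2$ is at most $k^{-1}$ times the sum of $|\psi|^2$ over the windows in the block. All but $O(nk/L+L)$ of the $n$ cyclic windows lie inside a block. We can therefore fix $L$ so that, for large $n$ and each of the $r$ scores,

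$$2D-S\ge I(\psi,P_e)-\eta. \tag{4.4}$$

Independently label each block *training*, *main* or *idle*, with probabilities $\eta$, $1-2\eta$ and $\eta$. For a fixed bounded function $u$ and a label of probability $p$, Hoeffding's inequality gives

$$\Big|\frac1n\sum_{b\text{ with that label}}u(e_b)-\frac pn\sum_bu(e_b)\Big|\le\rho \tag{4.5}$$

with probability tending to one. We use (4.5) for finitely many $u$, and we condition on labels for which it holds. In particular, at least $\eta n/2$ runs are idle.

Reveal the design points of the training runs one at a time, and then those of the main blocks one block at a time. At each stage the *pool* is the set of design indices not yet revealed. The next points are drawn from it without replacement. Each pool is a uniformly chosen set of size at least $\eta n/2$, so Lemma 1.1 applies to it.

*Step 2. A preliminary estimate.* For a training run $i$ whose pool $R$ is balanced, let $K_i$ be the kernel of the $L^2(H_R)$ projection onto $V_{q_0}$. If the pool is not balanced, put $K_i=0$. By (1.6), the kernel bounds of Section 1 and (1.4) hold for this projection also. Put

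$$\hat U(x,s)=\frac1n\sum_{i\text{ training}}K_i(x,X_i)\arctan(Y_i-s),\qquad F(t)=\frac1n\sum_{i\text{ training}}\arctan(e_i+t).$$

Here $s$ ranges over the grid $n^{-1}\mathbb Z\cap[-2B,2B]$.

The functions $\arctan(e_i+f(\cdot)-s)$ have uniformly bounded Hölder norms. So, when the pool is balanced, the $i$th summand of $n\hat U(x,s)$ has conditional mean

$$\arctan(e_i+f(x)-s)+O(q_0^{-\alpha}).$$

Its absolute value and its conditional variance are at most $Cq_0^d$. The martingale part of $\hat U$ is a polynomial in $x$ on each cube, so its supremum is controlled by its values at a bounded number of points per cube. Thus (3.1), with $m=1$, and a union bound give

$$\sup_{x,s}|\hat U(x,s)-F(f(x)-s)|\le C\rho/\sqrt{\log n} \tag{4.6}$$

with probability tending to one.

Let $g_0(x)$ be the smallest grid value of $s$ minimizing $|\hat U(x,s)-\hat U(0,0)|$. Put

$$\hat g=\Pi_qg_0-\int g_0\,dH\in V^0.$$

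By (1.4), $\|f-\hat g\|_\infty\le C_0$ always. Comparing $g_0(x)$ with the grid value nearest to $f(x)-f(0)$, we get from (4.6)

$$\sup_x|F(f(x)-g_0(x))-F(f(0))|\le C\rho/\sqrt{\log n}. \tag{4.7}$$

*Step 3. Choice of the score and the noise level.* Let $r_b=Y_b-\hat g(X_b)$. For each of the $r$ maps $\Psi$, compute

$$\hat D=\frac1{\eta n}\sum_{b\text{ training}}\operatorname{div}\Psi(r_b),\qquad \hat S=\frac1{\eta n}\sum_{b\text{ training}}|\Psi(r_b)|^2.$$

Let $\hat I$ be the largest value of $2\hat D-\hat S$, and put

$$\hat J=(1-2\eta)(\hat I-\eta)_+.$$

If $\hat J=0$, let $Z$ be pure noise. Its conditional law is then exactly $Q_{f,0}$.

Let $C_1\ge1$ bound all the $|\operatorname{div}\Psi|$. Choose $M$ so that the $r$ scores are supported where every coordinate has absolute value at most $M-C_0$. Let $n\vartheta$ be the number of blocks containing an error in $[-M,M]$. In every other block, $\Psi$ and $\operatorname{div}\Psi$ vanish at both $e_b$ and $r_b$. There are two cases.

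Suppose first that $\vartheta\le\eta/(4C_1)$. Then (4.5) gives $\hat I\le\eta$ for large $n$, so $\hat J=0$. Also (4.4) gives $I(\psi^j,P_e)\le2\eta$. Both (4.1) and (4.3) follow in this case.

Suppose from now on that $\vartheta>\eta/(4C_1)$. By (4.5), at least $cn$ training errors lie in $[-M,M]$. Hence $F'\ge c'>0$ on $[-3B,3B]$. Then (4.7) shows that $g_0$ is uniformly within $C\rho/\sqrt{\log n}$ of $f-f(0)$. By (1.4), for large $n$,

$$f_q-\hat g=\beta^\top\varphi,\qquad |\beta|\le\|\beta^\top\varphi\|_\infty\le\rho. \tag{4.8}$$

It follows that $|r_b-e_b|\le C\rho$ for every $b$. With (4.5), this gives

$$|\hat D-D|+|\hat S-S|\le C\rho \tag{4.9}$$

for each $\Psi$. Now (4.4) implies (4.3).

*Step 4. The output when $\hat J>0$.* Condition on the training data, and suppose that (4.8) and (4.9) hold. Let $\Psi$ be a map attaining $\hat I$, and put

$$\omega=\frac{\sqrt{\hat J/n}}{(1-2\eta)\hat D}.$$

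Since $\eta<\hat I\le2\hat D\le2C_1/\eta$, we have $\omega\le Cn^{-1/2}$. For a main block $b$ with balanced pool $R$, define

$$w_b(x)=G_R^{-1}(\varphi(x)-\bar\varphi_R),\qquad \xi_b=\omega\sum_{l=1}^Lw_b(X_{bl})\Psi_l(r_b).$$

If the pool is not balanced, put $\xi_b=0$. These vectors can be computed from the data, and $|\xi_b|\le Cn^{(\gamma-1)/2}$.

We first find their conditional means. For a balanced pool, $E_bw_b(X_{bl})=0$, and (1.8) gives

$$E_b\big[w_b(X_{bl})\,\varphi(X_{bj})^\top\big]=\begin{cases}I,&j=l,\\-I/(|R|-1),&j\ne l.\end{cases}$$

By (1.7), for every unit vector $u$, the variable $u^\top w_b(X_{bl})$ has conditional second moment at most $1+o(1)$. Taylor's theorem gives

$$\Psi_l(r_b)=\Psi_l(e_b)+\sum_j\partial_j\Psi_l(e_b)\,\beta^\top\varphi(X_{bj})+O(\rho^2+q^{-\alpha}).$$

Bound the contribution of the remainder by the Cauchy–Schwarz inequality in each direction $u$, and use (1.5). With $\nu_b=\omega\operatorname{div}\Psi(e_b)\,\beta$, we obtain

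$$|E_b\xi_b-\nu_b|\le C\omega(\rho^2+q^{-\alpha}+n^{-1})=o(1/n). \tag{4.10}$$

Moreover, by (4.5), (4.8) and (4.9),

$$\sum_{b\text{ main}}\nu_b=\sqrt{n\hat J}\,\beta+O(\sqrt n\rho^2),\qquad \sum_{b\text{ main}}|\nu_b|^2=O(\rho^2). \tag{4.11}$$

Next we bound the second moments. Use $\Psi_l(r_b)=\Psi_l(e_b)+O(\rho)$ together with (1.7) and (1.8). For every unit vector $u$,

$$E_b(u^\top\xi_b)^2\le\omega^2\big(|\Psi(e_b)|^2+o(1)\big).$$

We have $\hat S\hat I\le\hat D^2$, since the difference is $(\hat D-\hat S)^2$. Therefore, by (4.5) and (4.9),

$$\sum_{b\text{ main}}E_b(u^\top\xi_b)^2\le\frac{(\hat I-\eta)\hat S}{\hat D^2}+o(1)\le1-\frac\eta{\hat I}+o(1)\le1-\frac{\eta^2}{4C_1}$$

for large $n$.

Apply Theorem 3.1 with $\delta=\eta^2/(4C_1)$ and with $K$ so large that $K(1-\gamma)>2$. Unbalanced pools add a term to (3.3) whose expectation over the training data is $O(n^{-2})$, by Lemma 1.1. By (4.10) and (4.11), the output has conditional law within $o(1)$ of $N(\sqrt{n\hat J}\,\beta,I)$, apart from this term.

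Add $\sqrt{n\hat J}\int\hat g\varphi\,dH$ to the output, and take the result as $(Z(\varphi_1),\dots,Z(\varphi_m))$. Fill the orthogonal complement of $V^0$ with independent standard noise. The omitted drift has norm at most $C\sqrt n\,q^{-\alpha}\to0$.

We have proved (4.1) with conditioning on the labels and the training data. Since $\hat J$ is a function of these, (4.1) follows by convexity of total variation. □

REMARK 4.1. Randomizing the order is essential. If the order is fixed, the bounded errors $e_i=-f(x_i)$ make all observations zero.

**5. From white noise to regression.** The next theorem shows that no information beyond $J(P)$ can be guaranteed from the limiting empirical law $P$.

THEOREM 5.1. *Assume $\alpha>d/2$ and (1.2). Let $P$ be stationary with $J(P)<\infty$. There are numbers $J_n\to J(P)$ and random error vectors $e^{(n)}$, independent of $\pi$, with the following properties.*

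(a) *$P_{e^{(n)}}\to P$ weakly, in probability.*

(b) *Some randomization carries $Q_{f,nJ_n}$ to within $o(1)$ of the law of the data (1.1) with errors $e^{(n)}$, uniformly over $f\in\Theta$.*

We first treat independent blocks of errors. The proof uses localization by a preliminary estimate, as in Nussbaum (1996), and an embedding of scores in Brownian motion, an idea used by Grama and Neumann (2006).

LEMMA 5.1. *Assume $\alpha>d/2$ and (1.2). Let $p$ be a positive $C^2$ density on $\mathbb R^L$ with $\nabla p/p$ and $\nabla^2p/p$ bounded, and let $J_p=L^{-1}\int|\nabla p|^2/p$. Let the errors be the first $n$ terms of a string of independent blocks with density $p$. If $J>J_p$, then some randomization carries $Q_{f,nJ}$ to within $o(1)$ of the law of the data, uniformly over $\Theta$.*

PROOF. *Step 1. Localization.* Replacing $f$ by $f_q$ in the regression changes its law by at most $C\sqrt n\,q^{-\alpha}$ in Hellinger distance. So it suffices to reproduce the data for $f_q$.

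Choose $J'\in(J_p,J)$, and split the white noise into parts with information $n(J-J')$ and $nJ'$. From the first part form the projection estimate $\hat g$ on the centered elements of $V_{q_0}$. Its bias is $O(q_0^{-\alpha})$, and its Gaussian error has supremum $O_P((q_0^d\log n/n)^{1/2})$. So, with probability tending to one,

$$\theta=f_q-\hat g=\beta^\top\varphi\qquad\text{satisfies}\qquad\|\theta\|_\infty\le\rho.$$

Condition on such a $\hat g$. The second part supplies an observation from $N(nJ'\beta,nJ'I)$. From it we shall generate $\pi$ and the vectors $e_b+\theta(X_b)$, $b\le N=\lfloor n/L\rfloor$. Adding $\hat g(X_i)$ to each run will finish the proof. The fewer than $L$ remaining runs can be generated with $\theta=0$, at cost $O(\rho)$.

*Step 2. An auxiliary experiment.* Let $W$ be a Brownian motion on $[0,1]$, and let $U$ be a function of $W_1$ with density $p$. The function $s=-\nabla p/p$ is bounded and $Es(U)=0$. So

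$$M_t=E[s(U)\mid W_u,\ u\le t]$$

is a bounded continuous martingale with $M_0=0$. Let $A$ be its quadratic variation matrix at time 1. Then $\mathcal I=EA$ has trace $LJ_p$. By the Burkholder–Davis–Gundy inequalities, $\operatorname{tr}A$ has moments of all orders.

For $v\in\mathbb R^L$, the variable

$$\Lambda_v=\exp\big(v^\top s(U)-v^\top Av/2\big)$$

is the terminal value of a bounded exponential martingale. It has mean one and is at most $e^{C|v|}$.

In the auxiliary experiment, $\pi$ is uniform. Given $\pi$, independent paths $W^1,\dots,W^N$ are observed, the $b$th having density $\Lambda_{\theta(X_b)}$ relative to Wiener measure. Let $U_b,M^b,A_b$ be the corresponding functionals.

For small $v$,

$$|\Lambda_v-1-v^\top s(U)|\le C|v|^2(1+\operatorname{tr}A)^2,\qquad \frac{p(y-v)}{p(y)}=1+v^\top s(y)+O(|v|^2).$$

The last ratio is at least $1/2$. By Jensen's inequality, the squared Hellinger distance between $p(\cdot-v)$ and the law of $U$ under the density $\Lambda_v$ is at most

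$$2E\big(\Lambda_v-p(U-v)/p(U)\big)^2\le C|v|^4.$$

Hence $(\pi,U_1,\dots,U_N)$ has the required law up to $C\sqrt n\rho^2=o(1)$. It remains to generate the auxiliary experiment.

*Step 3. Reduction by sufficiency.* Let $\Phi_b$ be the $L\times m$ matrix with rows $\varphi(X_{bl})^\top$. Run the martingales $\Phi_b^\top M^b$ one after another. This gives a process $(S_t)_{0\le t\le N}$ with quadratic variation $\Gamma_t$, where

$$\Gamma_N=\sum_b\Phi_b^\top A_b\Phi_b.$$

The likelihood ratio of the auxiliary experiment, relative to $\beta=0$, is $\exp(\beta^\top S_N-\beta^\top\Gamma_N\beta/2)$.

Let $T$ be the first time at which $\lambda_{\max}(\Gamma_t)=nJ'$, or $N$ if there is none. By optional stopping, $\exp(\beta^\top S_T-\beta^\top\Gamma_T\beta/2)$ is also a likelihood ratio, for every $\beta\in\mathbb R^m$. The experiment it defines differs from the auxiliary one by at most

$$P_\beta\big(\lambda_{\max}(\Gamma_N)\ge nJ'\big) \tag{5.1}$$

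in total variation.

Adjoin to the stopped experiment an observation

$$S'\sim N\big((nJ'I-\Gamma_T)\beta,\ nJ'I-\Gamma_T\big).$$

The joint likelihood ratio is then

$$\exp\big(\beta^\top(S_T+S')-nJ'|\beta|^2/2\big).$$

Since this has mean one for every $\beta$, the statistic $S_T+S'$ has law $N(nJ'\beta,nJ'I)$. It is also sufficient. Its conditional distributions therefore provide a randomization from our Gaussian observation to the stopped experiment.

*Step 4. The probability (5.1) tends to zero.* Divide the blocks into two halves. Within either half, reveal the pairs $(X_b,W^b)$ one at a time. All pools have size at least $n/3$.

Replace the summand $\Phi_b^\top A_b\Phi_b$ by zero if its pool is unbalanced or if $\operatorname{tr}A_b>n^{(1-\gamma)/2}$. With probability tending to one no summand is changed, by Lemma 1.1, the moments of $\operatorname{tr}A$ and the bound on $\Lambda_v$.

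The modified summands are positive semidefinite and have norm at most $Cn^{(1+\gamma)/2}$. For a balanced pool, their conditional mean under $P_\beta$ is

$$\preceq e^{C\rho}E_b[\Phi_b^\top\mathcal I\Phi_b]\preceq(LJ_p+o(1))I,$$

by (1.7) and (1.8). Apply (3.1) to each half. This gives $\lambda_{\max}(\Gamma_N)<nJ'$ outside a further event of probability at most $2m\exp(-cn^{(1-\gamma)/2})$. □

PROOF OF THEOREM 5.1. Let $p_L$ be the density of $P_L$ convolved with $L$ independent logistic variables of scale $1/L$. The first two derivatives of the logistic density are bounded by multiples of that density. Convolution preserves this property, so $p_L$ satisfies the conditions of Lemma 5.1.

Translates of scores are scores. Hence (2.1) shows that convolution cannot increase the information, and $J_{p_L}\le J(P)$. Apply Lemma 5.1 with $J=J(P)+1/L$.

For fixed $L$, the empirical law of a string of independent $p_L$-blocks converges in probability to the law $P^{(L)}$ of the uniformly shifted infinite string. A window of length $k$ crosses a block boundary with probability at most $k/L$, and the added noise tends to zero. So $P^{(L)}\to P$ as $L\to\infty$. Let $L=L_n\to\infty$ slowly. □

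**6. Classes of errors.** Fix a metric for weak convergence of laws on $\mathbb R^{\mathbb Z}$. For a nonempty compact set $\mathcal P$ of stationary laws and numbers $\eta_n\to0$, put

$$J_*=\min_{P\in\mathcal P}J(P),\qquad \mathcal E_n=\{e\in\mathbb R^n:\operatorname{dist}(P_e,\mathcal P)\le\eta_n\}.$$

Write $\mathcal R(\mathsf d;f,e)$ for the risk of a regression procedure $\mathsf d$, and $\mathcal R_t(\mathsf w;f)$ for the risk of a white-noise procedure $\mathsf w$ under $Q_{f,t}$. The loss depends on $f$ and the action, may vary with $n$, and takes values in $[0,1]$.

THEOREM 6.1. *Assume $\alpha>d/2$, (1.2) and $J_*<\infty$. There are $J_n^-\to J_*$, $J_n^+\to J_*$ and $\varepsilon_n\to0$, not depending on the action space or the loss, such that the following hold.*

(a) *To every $\mathsf w$ there corresponds a $\mathsf d$ with*

$$\big|\mathcal R(\mathsf d;f,e)-\mathcal R_{nJ_n^-}(\mathsf w;f)\big|\le\varepsilon_n\qquad\text{for all }f\in\Theta,\ e\in\mathcal E_n.$$

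(b) *If $\eta_n\to0$ sufficiently slowly, then to every $\mathsf d$ there corresponds a $\mathsf w$ with*

$$\mathcal R_{nJ_n^+}(\mathsf w;f)\le\sup_{e\in\mathcal E_n}\mathcal R(\mathsf d;f,e)+\varepsilon_n\qquad\text{for all }f\in\Theta.$$

PROOF. Fix $J_0<J_*$. The open sets $\{P:I(\psi,P)>J_0\}$ cover $\mathcal P$. By compactness there are finitely many scores and an $\varepsilon>0$ such that, for large $n$, each $e\in\mathcal E_n$ satisfies $I(\psi,P_e)\ge J_0+\varepsilon$ for one of them.

By (4.2), $P(\hat J<J_0)\to0$ uniformly over $\Theta\times\mathcal E_n$. When $\hat J\ge J_0$, split $Z$ as in Section 2 to reduce its information to $nJ_0$. By (4.1), the result is uniformly within $o(1)$ of $Q_{f,nJ_0}$. Apply $\mathsf w$ to it, and let $J_0\uparrow J_*$ slowly. This proves (a).

For (b), apply Theorem 5.1 to a law attaining $J_*$. If $\eta_n\to0$ slowly enough, then $P(e^{(n)}\in\mathcal E_n)\to1$. Generate the regression data from the white noise and apply $\mathsf d$. □

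The first part of the proof also shows that, when $J_*=\infty$, every fixed information level $J_0$ is attainable.

EXAMPLE 6.1. Let $\mathcal P=\{P\}$, with $P$ ergodic. Errors drawn from $P$ satisfy $P_e\to P$ almost surely. So white noise is obtained at every level below $J(P)$, and the transformation of Theorem 4.1 does not need to know $P$. For Gaussian errors this level is the integral in Example 2.1, even under long memory.

EXAMPLE 6.2. Let $\mathcal P$ consist of all stationary laws with $Ee_0^2\le\sigma^2$. Then $\mathcal E_n$ contains every vector with $\sum e_i^2\le n\sigma^2$. Scores approximating $y/\sigma^2$ give $J(P)\ge\sigma^{-2}$ on $\mathcal P$, with equality for i.i.d. $N(0,\sigma^2)$ errors. Thus $J_*=\sigma^{-2}$, the level in the theorem of Brown and Low.

Similarly, let $\mathcal P$ consist of all stationary laws with marginal $G$. Scores of span one show that $J_*$ is the Fisher information of $G$, and that it is attained by independent errors.

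EXAMPLE 6.3. Suppose the errors are i.i.d. $N(0,1)$ outside a nonrandom set of at most $\epsilon n$ runs. On that set they are arbitrary, but independent of $\pi$. Let $G_0$ be the least favorable $\epsilon$-contaminated normal law of Huber (1964), with score $\psi_c(y)=\max(-c,\min(y,c))$. Its Fisher information is

$$J_H=(1-\epsilon)\int(2\psi_c'-\psi_c^2)\phi\,dy-\epsilon c^2.$$

Given $\varepsilon>0$, choose a score $\psi$ with $|\psi|\le c$ and $\psi'\ge-\varepsilon$ for which the integral changes by at most $\varepsilon$. Then $2\psi'-\psi^2\ge-c^2-2\varepsilon$ everywhere. So $I(\psi,P_e)\ge J_H-3\varepsilon$ with probability tending to one.

By Theorem 4.1, every level below $J_H$ is attainable. No symmetry of the outliers is needed. By Theorem 5.1, no more can be guaranteed for all errors whose empirical law approaches the i.i.d. law with marginal $G_0$.

REMARK 6.1. The condition $\alpha>d/2$ is necessary, whatever the errors. The argument is that of Remark 4.6 in Brown and Low (1996).

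Suppose $\alpha\le d/2$, and choose $j$ with $2n\le j^d\le Cn$. At least half the cubes of $\mathcal D_j$ contain no design point. Inside each such cube $\Delta$, take a smooth, compactly supported function $u_\Delta$ with derivatives of order $k$ bounded by $C_kj^k$, and with

$$\int u_\Delta\,dH=0,\qquad \int u_\Delta^2\,dH\ge cj^{-d}.$$

For small $c'$, the function $f=c'j^{-d/2}\sum_\Delta u_\Delta$ lies in $\Theta$. It gives the same data as the zero function, while $n\int f^2\,dH$ is bounded away from zero. So no randomization approximates $Q_{f,nJ_0}$ uniformly over $\Theta$, for any $J_0>0$.

**7. Random $X$.** No further argument of substance is needed when the design points are themselves sampled.

COROLLARY 7.1. *Let $\alpha>d/2$, and let $X_1,\dots,X_n$ be i.i.d. from $H$ and independent of the errors. Then the conclusions of Theorems 4.1, 5.1 and 6.1 hold.*

PROOF. Given the unordered sample, the order of the $X_i$ is uniformly random. By Bernstein's inequality and a union bound, the maxima in (1.2) are bounded by nonrandom null sequences with probability tending to one. All the preceding estimates depend on the design only through such sequences.

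For the passage to white noise, condition on the unordered sample and apply the same recipe. For the reverse passage, first draw the design, which does not depend on $f$, and include it in the auxiliary experiment of Lemma 5.1. □
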